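# Tight Error Floors with Size-Varying Worker Participation in Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) achieves a linear speedup on non-i.i.d. data when $n$ uniformly sampled workers join each round. Yang, Fang and Liu (2021) proved this and remarked that *at least* $n$ workers per round suffice. We determine how far that relaxation extends. Workers are still drawn uniformly, but their number lies in an interval $[n,\bar n]$ and may depend on who is drawn.

We prove that the best attainable squared gradient norm is $\Theta(\sigma_G^2(1/n-1/\bar n))$, where $\sigma_G$ measures heterogeneity. The lower bound holds for any number of rounds and for every algorithm that receives unordered reports from stateless, anonymous workers. A single optional worker per round therefore already prevents convergence. For $\bar n=\infty$ and exact gradients, we also find the sharp constant. As $n\to\infty$, the optimal floor is $(0.4549\ldots+o(1))\sigma_G^2/n$, while that of FedAvg is $(2/\pi+o(1))\sigma_G^2/n$. If the number of workers is a stopping time, FedAvg still has a floor, but pooling rounds removes it.

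## 1 Introduction

In federated learning (FL), a server coordinates $m$ workers to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^mF_i(x),$$
where the smooth, possibly non-convex loss $F_i$ is accessible only to worker $i$. Yang et al. (2021) analyzed FedAvg with separate server and worker learning rates. With $K$ local steps, $T$ rounds and a uniform sample $S_t$ of $n$ workers per round, they obtained the rate $\mathcal O(\sqrt K/\sqrt{nT}+1/T)$.

Their Remark 7 relaxes $|S_t|=n$ to $|S_t|\ge n$, and their conclusion lists size-varying participation as a direction for future work. The argument for the remark substitutes the realized size into a one-round inequality. This is valid when the size is chosen independently of the sampled workers. Two features of FL systems motivate going further:

- **Data-dependent sizes.** A system may invite more workers than it needs (Bonawitz et al., 2019). Whether the extra reports are collected can depend on the workers' speed or data volume, and hence on their losses.
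- **Anonymous reports.** Under secure aggregation (Bonawitz et al., 2017) or shuffling, the server cannot match reports to workers. It cannot discard the extra reports afterwards.

This raises the following question: *if every worker is drawn uniformly, and only the number of workers depends on the draw, can any algorithm keep the linear speedup?*

In general the answer is no. Our contributions are as follows.

- For every $1\le n<\bar n\le\infty$, every anonymous algorithm has error $\Omega(\sigma_G^2(1/n-1/\bar n))$, however long it runs (Theorem 3). FedAvg matches this order (Theorem 1).
- Under the condition $|S_t|\ge n$ alone, the optimal floor with exact gradients is asymptotic to $q^2\sigma_G^2/n$, where $q=0.6744\ldots$ is the upper quartile of the standard normal law. A median across rounds attains it, and FedAvg does not (Theorem 4). The proof finds the largest drift at which two oppositely biased random walks can be coupled to meet almost surely after time $n$.
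- If the size is a stopping time, FedAvg has a floor of order $\sigma_G^2(n^{-1/2}-\bar n^{-1/2})^2$, while a pooled method keeps the linear speedup (Theorem 2).

**Notation.** We write
$$\omega=\frac1n-\frac1{\bar n},\qquad \sigma^2=\sigma_G^2+\frac{\sigma_L^2}{K},\qquad q=\Phi^{-1}(3/4),$$
where $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants, and $W$ is a standard Brownian motion. For a random vector, $\operatorname{Var}G=\mathbb E\|G-\mathbb EG\|^2$.

Section 2 covers earlier work, Section 3 states the results, Section 4 discusses them and Section 5 concludes. All proofs are in Appendix A.

## 2 Related work

**Table 1.** Error floors divided by $\sigma_G^2$, for sampling with replacement. The first row was known. The last row assumes exact gradients and $n\to\infty$.

| Size rule | FedAvg | Best anonymous algorithm |
|---|---|---|
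| Independent of the draw | $0$ | $0$ |
| Stopping rule | $\Theta((n^{-1/2}-\bar n^{-1/2})^2)$ | $0$ |
| General | $\Theta(1/n-1/\bar n)$ | $\Theta(1/n-1/\bar n)$ |
| General, $\bar n=\infty$ | $(2/\pi+o(1))/n$ | $(q^2+o(1))/n$ |

FedAvg is due to McMahan et al. (2017). For uniform samples of fixed size, its two-sided version was analyzed by Karimireddy et al. (2020) and Yang et al. (2021). Wang et al. (2026) obtain a linear speedup under weaker noise and heterogeneity assumptions, again with a fixed size.

Non-uniform participation is known to cause bias (Cho et al., 2022; Wang and Ji, 2022; Xiang et al., 2026). Floors for all algorithms are known when arrivals are unrestricted (Yang et al., 2022) or some workers are Byzantine (Karimireddy et al., 2022). We use the same principle of two indistinguishable instances. Our adversary is much weaker, since it cannot choose a worker, skip one or alter a report. It only decides where a uniformly random list ends.

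The bias of a stopped sample mean is classical (Chow and Robbins, 1965; see also Shin et al., 2021), and Theorems 1 and 2 use standard martingale tools. Pooling rounds is a form of buffered aggregation (Nguyen et al., 2022). The estimator in Theorem 4 is the projection median of Durocher and Kirkpatrick (2009).

Häggström (2001) and Hirscher and Martinsson (2018) studied Markov chains that can be coupled to meet almost surely although their laws stay apart. The latter paper expresses optimal meeting probabilities through max-flow min-cut duality, which is also our starting point. To our knowledge, Theorems 3 and 4 and the couplings behind them are new.

## 3 Error Floors under Size-Varying Worker Participation

In round $t$, a list $i_1,i_2,\dots$ of workers is drawn uniformly and independently of the past. Draws are with replacement unless stated otherwise. The participants are the first $N_t$ entries, where $N_t$ is finite and $n\le N_t\le\bar n$.

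A **size rule** determines $N_t$ from the past, the list and private randomness. It does not see the current round's gradient noise, and the server does not know the rule. The rule is **oblivious** if it ignores the list. It is a **stopping rule** if the event $\{N_t=k\}$ depends on the list only through $i_1,\dots,i_k$.

> **Algorithm 1 (FedAvg with two-sided learning rates).** In round $t$, each participant $j\le N_t$ starts at $x_t$, takes $K$ stochastic gradient steps of size $\eta_L$ on $F_{i_j}$, and ends at $y_j$. The server sets
> $$x_{t+1}=x_t+\frac{\eta}{N_t}\sum_{j\le N_t}(y_j-x_t).$$

We use the assumptions of Yang et al. (2021).

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz. Also, $x_0=0$ and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Unbiased gradients).** Stochastic gradients are unbiased. Each step of each list entry uses a fresh independent sample.

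**Assumption 3 (Local and global variance).** Stochastic gradients have variance at most $\sigma_L^2$, and $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

In the lower bounds we assume $L\Delta\ge\sigma_G^2/n$. Some such condition is needed because $\|\nabla f(x_0)\|^2\le2L\Delta$.

An algorithm is **anonymous** if each round has the following form. The server broadcasts an arbitrary message. Each participant computes a report from that message, its loss and fresh randomness, without using its index, its list position or stored state. The server receives the unordered multiset of reports. Computation and report length are unrestricted. This class contains FedAvg, adaptive server optimizers, robust aggregation and stateless variance reduction.

The **error** of an output $\hat x$ is $\mathbb E\|\nabla f(\hat x)\|^2$. Returning a uniformly random iterate gives the time average that the proofs of Yang et al. bound. The **floor** of a class of algorithms is the infimum, over the class and over $T$, of the worst-case error over $m$, $d$, losses and size rules. For FedAvg, we allow any deterministic learning rates and any $K$, and the output is an iterate whose index is independent of the run.

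### 3.1 Analysis for FedAvg and stopping rules

**Theorem 1.** *Let $\alpha=\eta_LKL\le1/8$ and $\gamma=\eta\eta_LK\le1/L$. Under Assumptions 1–3, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{3\Delta}{\gamma T}+\frac{11L\gamma\sigma^2}{n}+19\alpha^2\sigma^2+3B^2.$$
*Here $B^2=8\sigma_G^2\omega$ for general rules and $B=0$ for oblivious rules, with or without replacement. For stopping rules with replacement, $B=2\sigma_G(n^{-1/2}-\bar n^{-1/2})$.*

**Corollary 1.** *With $\gamma=\min\{1/L,\sqrt{n\Delta/(L\sigma^2T)}\}$ and $\alpha^2=L\gamma/(64n)$, a uniformly random iterate has error*
$$\mathcal O\Big(\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{L\Delta}T+B^2\Big).$$

**Theorem 2.** *Consider stopping rules.*

*(a) There are one-dimensional quadratic losses with $\sigma_L=0$ and a stopping rule such that, for all deterministic learning rates, all $K$ and all $t$, FedAvg satisfies*
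$$\mathbb E\|\nabla f(x_t)\|^2\ge\frac{\sigma_G^2}{48}\big(n^{-1/2}-\bar n^{-1/2}\big)^2.$$

*(b) An algorithm that sees only the sum and number of reports in each round has error at most $8\sigma\sqrt{L\Delta/(nT)}+4L\Delta/T$ under every stopping rule, even for $\bar n=\infty$.*

**Remark 1.** For stopping rules, the floor comes from normalizing each round separately. The algorithm in (b) holds the model fixed for several rounds and normalizes once.

### 3.2 Analysis for general size rules

When the rule can depend on invited workers who do not end up participating, no such repair exists.

**Theorem 3.** *Let $1\le n<\bar n\le\infty$, and let $m\ge Cn$ be even. There are two instances, each consisting of $m$ one-dimensional quadratic losses with $\sigma_L=0$ and a size rule, with the following property. For every anonymous algorithm and every $T$, on at least one of them,*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\,\sigma_G^2\Big(\frac1n-\frac1{\bar n}\Big).$$
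*The same holds without replacement if also $m\ge8Tn^2$.*

Together with Corollary 1, this determines when the linear speedup survives.

**Corollary 2.** *Treat $L,\Delta,\sigma_L$ and $\sigma_G>0$ as constants, and let $T\ge n$. An anonymous algorithm can guarantee error $\mathcal O(1/\sqrt{nT})$ under all size rules if and only if $\omega=\mathcal O(1/\sqrt{nT})$.*

**Remark 2.** Under $|S_t|\ge n$ alone, the speedup lasts for $\Theta(n)$ rounds. Under $|S_t|\in\{n,n+1\}$, it lasts for $\Theta(n^3)$ rounds.

**Theorem 4.** *Fix $L,\Delta,\sigma_G>0$, and let $\sigma_L=0$ and $\bar n=\infty$. Let $\mathcal E_n$ be the floor of anonymous algorithms and $\mathcal E_n^{\rm avg}$ the floor of FedAvg. Then*
$$\lim_{n\to\infty}\frac{n\,\mathcal E_n}{\sigma_G^2}=q^2=0.4549\ldots,\qquad \lim_{n\to\infty}\frac{n\,\mathcal E_n^{\rm avg}}{\sigma_G^2}=\frac2\pi=0.6366\ldots$$

**Remark 3.** The optimal algorithm uses only each round's average gradient, and its guarantee does not depend on the dimension. Individual anonymous reports therefore give no asymptotic advantage over their average.

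## 4 Discussion

**The two constants.** In one dimension, the largest upward error that a rule can cause in a round is approximately $(\sigma_G/\sqrt n)\max_{[0,1]}W$. FedAvg pays the mean of this maximum, $\sqrt{2/\pi}$. A median across rounds pays its median, $q$. The main content of Theorem 4 is that no other statistic does better, including statistics of the observed sizes.

**Number of rounds.** Making two observation laws merely close would give a bound that disappears as $T$ grows. We make them equal. This requires matching even exponentially unlikely rounds, which is the main difficulty in Lemmas 3 and 4.

**System design.** Anonymity is essential to the lower bounds, since a server that sees the list order can keep the first $n$ reports. Otherwise, one can fix the size before drawing the workers, or use a stopping rule and pool rounds. Our rules are worst-case, and a particular deadline mechanism may cause less bias.

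## 5 Conclusions and future work

Relaxing $|S_t|=n$ to $|S_t|\ge n$ is harmless for oblivious sizes. For stopping rules it requires a change to FedAvg, and for general rules it creates a floor for every anonymous algorithm. We found the order of this floor for every range of sizes, and its sharp constant when there is no upper limit. Sharp constants for bounded ranges or noisy gradients remain open. So does sampling without replacement from a fixed population as $T\to\infty$.

## References

- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- K. Bonawitz et al. Towards federated learning at scale: System design. *MLSys*, 2019.
- Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.
- Y. S. Chow, H. Robbins. On optimal stopping rules for $s_n/n$. *Illinois J. Math.*, 1965.
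- S. Durocher, D. Kirkpatrick. The projection median of a set of points. *Computational Geometry*, 2009.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- O. Häggström. A note on disagreement percolation. *Random Structures & Algorithms*, 2001.
- T. Hirscher, A. Martinsson. Segregating Markov chains. *J. Theoret. Probab.*, 2018.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.
- J. Shin, A. Ramdas, A. Rinaldo. On the bias, risk, and consistency of sample means in multi-armed bandits. *SIAM J. Math. Data Sci.*, 2021.
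- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.
- Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
- H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021.
- H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. *ICML*, 2022.

## A Appendix: Proofs

Sections A.1–A.4 prove the theorems, using the lemmas in Sections A.5 and A.6.

Write $g=\nabla f(x)$. For a random vector $G$ and $\gamma\le1/L$, smoothness and the identity $2\langle g,\mathbb EG\rangle=\|g\|^2+\|\mathbb EG\|^2-\|\mathbb EG-g\|^2$ give
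$$\mathbb Ef(x-\gamma G)\le f(x)-\frac\gamma2\Big(\|g\|^2-\|\mathbb EG-g\|^2-L\gamma\operatorname{Var}G\Big).\tag{1}$$
In the lower bounds, worker $i$ has a sign $z_i\in\{\pm1\}$, and $Z_k=z_{i_1}+\dots+z_{i_k}$.

### A.1 Proof of Theorem 1

Condition on the past, and write $x=x_t$ and $N=N_t$. The update is $x-\gamma G$ with
$$G=g+M_N+\xi+e.$$
Here $M_k=\frac1k\sum_{j\le k}\nabla F_{i_j}(x)-g$, and $\xi$ averages the $NK$ gradient noises. The term $e$ averages the differences between each participant's exact gradients at its local iterates and at $x$.

Given the list and $N$, the noise $\xi$ has mean zero and second moment at most $\sigma_L^2/(nK)$. Lemma 1 therefore gives
$$\mathbb E\|M_N+\xi\|^2\le4\sigma^2/n,\qquad\|\mathbb EM_N\|\le B.$$

For worker $i$, let $D_i$ be the largest mean squared distance from a local iterate to $x$. Split each stochastic gradient into $\nabla F_i(x)$, noise and the remaining difference. This gives
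$$D_i\le3\eta_L^2\big(K^2\|\nabla F_i(x)\|^2+K\sigma_L^2+K^2L^2D_i\big).$$
Since $\alpha\le1/8$, we get $\mathbb E\|e\|^2\le L^2\max_iD_i\le7\alpha^2(\|g\|^2+\sigma^2)$. Using $L\gamma\le1$,
$$\|\mathbb EG-g\|^2+L\gamma\operatorname{Var}G\le2B^2+\frac{8L\gamma\sigma^2}n+2\mathbb E\|e\|^2\le2B^2+\frac{8L\gamma\sigma^2}n+14\alpha^2\sigma^2+\frac{\|g\|^2}4.$$
Substitute this into (1) and sum over $t$. ∎

### A.2 Proof of Theorem 2

**(a)** Give half of the workers each sign. For any rule that depends only on the current signs, set
$$b=\sigma_G\,\mathbb E[Z_N/N],\qquad F_i(x)=\tfrac L2x^2+(b-\sigma_Gz_i)x.$$
Then $f'(x)=Lx+b$, and the initial gap is $b^2/(2L)$. The FedAvg update is a deterministic multiple of $Lx_t+b-\sigma_GZ_N/N$. By induction $\mathbb Ex_t=0$, so
$$\mathbb Ef'(x_t)^2\ge b^2\quad\text{for all }t.\tag{2}$$

Put $n'=\min\{\bar n,2n\}$. Take $N=n$ if $Z_n\ge0$, and $N=n'$ otherwise. Then
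$$b=\tfrac12\sigma_G\,\mathbb E|Z_n|\,(1/n-1/n')\le\sigma_G/\sqrt n,$$
so Assumption 1 holds. Hölder's inequality and $\mathbb EZ_n^4\le3n^2$ give $\mathbb E|Z_n|\ge\sqrt{n/3}$. Also $1-n/n'\ge\frac12(1-\sqrt{n/\bar n})$. Hence $b\ge\sigma_G(n^{-1/2}-\bar n^{-1/2})/\sqrt{48}$.

**(b)** Hold $x$ fixed for $R$ rounds. Each participant reports the average of $K$ stochastic gradients at $x$. Let $G$ be the sum of all these reports divided by their total number, and move to $x-G/L$.

Under a stopping rule, the decision to admit another entry is independent of that entry and its noise. The reports of the $R$ rounds, concatenated and then extended by fresh reports, thus form an i.i.d. sequence with mean $g$ and variance at most $\sigma^2$. The vector $G$ averages a prefix of length at least $Rn$. By Lemma 1, $\mathbb E\|G-g\|^2\le4\sigma^2/(Rn)$.

For $R\le T$, return a uniform choice among the $\lfloor T/R\rfloor$ query points. By (1), its error is at most
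$$\frac{4L\Delta R}T+\frac{4\sigma^2}{Rn}.$$
Take $R=\max\{1,\lceil\sigma\sqrt{T/(nL\Delta)}\rceil\}$. If this exceeds $T$, then $\sigma\sqrt{L\Delta/(nT)}>L\Delta$, and returning $x_0$ suffices. ∎

### A.3 Proof of Theorem 3

Call $\beta\in(0,1)$ **maskable** if there are two size rules, one for i.i.d. signs of mean $\beta$ and one for i.i.d. signs of mean $-\beta$, under which $(N,Z_N)$ has the same law.

It suffices to couple the two sign sequences so that their partial sums almost surely agree at some finite time in $[n,\bar n]$. Each rule then privately samples the other sequence from its conditional law and selects the first such time.

Suppose that $\beta$ is maskable and is a multiple of $2/m$. In instance $\pm$, choose signs with population mean $\pm\beta$, use the corresponding rule independently in each round, and set
$$F_i(x)=\frac L2x^2+\frac{\sigma_G}{1+\beta}z_ix.$$
Assumption 3 holds, and $f_\pm'(x)=Lx\pm b$ with $b=\sigma_G\beta/(1+\beta)$. Assumption 1 holds when $\beta\le n^{-1/2}$.

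Given the broadcast and $(N,Z_N)$, the multiset of reports has the same law in both instances. By induction over rounds, so does the output $\hat x$. The average of the two errors is therefore
$$\tfrac12\mathbb E\big[(L\hat x+b)^2+(L\hat x-b)^2\big]\ge b^2=\frac{\sigma_G^2\beta^2}{(1+\beta)^2}.\tag{3}$$

Let $r=\min\{n,\bar n-n\}$, so that $\omega\le r/n^2$. Apply Lemma 3 if $r\ge r_0$, and Lemma 2 otherwise. In both cases, every $\beta\le c_1\sqrt\omega$ is maskable, where $c_1=\min\{\varepsilon,1/(16\sqrt{r_0})\}$. Since $\omega\ge1/(2n^2)$ and $m\ge Cn$, some multiple of $2/m$ lies in $[c_1\sqrt\omega/2,\,c_1\sqrt\omega]$. Now (3) proves the first claim.

These rules inspect at most $2n$ entries. The laws of those entries with and without replacement differ in total variation by at most $2n^2/m$. Without replacement, the two output laws thus differ by at most $4Tn^2/m\le1/2$. Integrating over their common part gives (3) with an extra factor $1/2$. ∎

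### A.4 Proof of Theorem 4

**Lower bound for all algorithms.** Fix $0<\theta<q$ and an even $m\ge n$. Let $\beta$ be the largest multiple of $2/m$ not exceeding $\theta/\sqrt n$. For large $n$, Lemma 4 shows that $\beta$ is maskable. By (3), $\liminf n\mathcal E_n/\sigma_G^2\ge\theta^2$. Let $\theta\uparrow q$.

**Matching algorithm.** Hold $x$ fixed for an odd number $R\ge3$ of rounds, and let $G_1,\dots,G_R$ be the average gradients of these rounds. With $v\sim\mathcal N(0,I_d)$, define
$$G=\mathbb E_v\big[v\operatorname{med}_s\langle v,G_s\rangle\big],$$
and move to $x-G/L$. Put $e(v)=\operatorname{med}_s\langle v,G_s-g\rangle$. Then $G-g=\mathbb E_v[v\,e(v)]$, and Bessel's inequality gives
$$\|G-g\|^2\le\mathbb E_v\,e(v)^2.$$

Let $s_v^2$ and $\kappa_v$ be the second and fourth moments of $\langle v,\nabla F_i(x)-g\rangle$ for uniform $i$. Assumption 3 gives $\mathbb E_vs_v^2\le\sigma_G^2$ and $\mathbb E_v\kappa_v\le3\sigma_G^4$. If $s_v=0$, then $e(v)=0$.

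Fix $v$ with $s_v>0$. Under any rule, $\sqrt n\,e(v)/s_v$ is at most the median of $R$ independent copies of the variable $U_n$ in Lemma 7. The same holds for $-v$. If $p(t)\le1/2$ bounds $\mathbb P(U_n>t)$ for both signs, Chernoff's bound yields
$$\mathbb P\big(\sqrt n\,|e(v)|>ts_v\big)\le2\big[4p(t)(1-p(t))\big]^{R/2}.\tag{4}$$
Fix $\delta>0$ and consider two cases.

- Suppose $\kappa_v\le s_v^4/\delta^2$. By Lemma 7, for large $n$ and all $t\ge q+\delta$, we may take $p(t)=\min\{1/2-\delta',t^{-2}\}$, where $\delta'>0$ depends only on $\delta$. Integrating (4) gives $n\mathbb Ee(v)^2\le((q+\delta)^2+\delta)s_v^2$ once $R$ is large in terms of $\delta$.
- Otherwise $s_v^2\le\delta\sqrt{\kappa_v}$. Taking $p(t)=t^{-2}$ for $t\ge2$ gives $n\mathbb Ee(v)^2\le20s_v^2\le20\delta\sqrt{\kappa_v}$.

Averaging over $v$,
$$\mathbb E\|G-g\|^2\le\big((q+\delta)^2+36\delta\big)\sigma_G^2/n.$$
By (1), the error of a uniformly chosen query point exceeds this bound by at most $2L\Delta/\lfloor T/R\rfloor$. Let $T\to\infty$, then $n\to\infty$, then $\delta\to0$.

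**FedAvg.** For the lower bound, use (2) with $N$ the first $k\ge n$ at which $Z_k/k\ge\sup_{l\ge n}Z_l/l-1/n$. Lemma 7 gives $b=(\sqrt{2/\pi}+o(1))\sigma_G/\sqrt n$.

For the upper bound, take $K=1$, so that $G=g+M_N$. Let $v$ be a unit vector. If $s_v\le\sigma_G/4$, Lemma 1 gives $\mathbb E\langle v,M_N\rangle\le\sigma_G/(2\sqrt n)$. Otherwise $\kappa_v\le\sigma_G^2s_v^2\le16s_v^4$, and Lemma 7 applies. Thus, uniformly over instances and rules,
$$\|\mathbb EM_N\|^2\le(2/\pi+o(1))\sigma_G^2/n.$$
By (1), the error exceeds this bound by at most $2\Delta/(\gamma T)+4L\gamma\sigma_G^2/n$. Take $\gamma=1/(L\sqrt T)$ and let $T\to\infty$. ∎

### A.5 Key Lemmas

**Lemma 1 (Prefix means).** *Let $M_k$ be the mean of the first $k$ terms of a sequence of centered vectors of variance $s^2$. Suppose that the terms are i.i.d., or are drawn without replacement from a population of size $m\ge2$. For every random index $N\in[n,\bar n]$ of the sequence,*
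$$\mathbb E\sup_{k\ge n}\|M_k\|^2\le4s^2/n,\qquad\|\mathbb EM_N\|^2\le8s^2\omega.$$
*If $N$ is independent of the sequence, then $\mathbb EM_N=0$. If the terms are i.i.d. and $N$ is a stopping time, then $\|\mathbb EM_N\|\le2s(n^{-1/2}-\bar n^{-1/2})$.*

*Proof.* By exchangeability, $(M_k)$ is a reverse martingale. Its second moment is $s^2/k$ in the first case and $\frac m{m-1}s^2(1/k-1/m)\le s^2/k$ in the second. Doob's inequality gives the first bound.

Let $l$ be the largest allowed index, with $M_\infty=0$. Since $\mathbb EM_l=0$, Doob's inequality also gives
$$\|\mathbb EM_N\|^2\le\mathbb E\sup_{n\le k\le l}\|M_k-M_l\|^2\le4\big(\mathbb E\|M_n\|^2-\mathbb E\|M_l\|^2\big)\le8s^2\omega.$$

The independent case is immediate. For a stopping time, the conditional mean of $M_{k+1}-M_k$ at time $k$ is $-M_k/(k+1)$. Hence
$$\|\mathbb EM_N\|\le\sum_{n\le k<\bar n}\frac{s}{(k+1)\sqrt k}\le2s\sum_{n\le k<\bar n}\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big).$$
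For $\bar n=\infty$, the first bound justifies passing to the limit. ∎

In the next two lemmas, $p_\pm=(1\pm\beta)/2$. We let $J$ count the positive signs among the first $n$ entries, and write $\pi_p$ for the mass function of $\mathrm{Bin}(n,p)$. For $0\le j\le n$,
$$\frac{d}{dp}\mathbb P_p(J>j)=\frac{n-j}{1-p}\pi_p(j),\qquad\frac d{dp}\mathbb P_p(J\ge j)=\frac jp\pi_p(j).\tag{5}$$
We also use $\log(p_+/p_-)\le3\beta$ for $\beta\le1/2$.

**Lemma 2 (One optional worker).** *Every $0<\beta\le1/(16n)$ is maskable with $N\in\{n,n+1\}$.*

*Proof.* Fix $p\in\{p_+,p_-\}$. Put $\pi=\pi_{1/2}$ and $\delta_j=\mathbb P_p(J\le j)-\mathbb P_{1/2}(J\le j)$. By (5),
$$|\delta_j|,\ |\delta_{j-1}|\le\frac{\beta n}{1-\beta}(1+\beta)^n\pi(j)\le\frac{\pi(j)}8.$$
Each of the two events $\{J=j,\ z_{i_{n+1}}=\pm1\}$ has probability at least $\frac12(1-\beta)^{n+1}\pi(j)\ge\frac38\pi(j)$.

Using private randomness, admit the extra worker on a part of the positive event of probability $\pi(j)/4+\delta_j$, and on a part of the negative event of probability $\pi(j)/4-\delta_{j-1}$. Both numbers lie in $[0,\frac38\pi(j)]$, so this is possible.

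The probability of $N=n$ with $j$ positive signs is
$$\pi_p(j)-\pi(j)/2-\delta_j+\delta_{j-1}=\pi(j)/2.$$
The probability of $N=n+1$ with $j$ positive signs is $(\pi(j-1)+\pi(j))/4$, where the endpoints use $\delta_{-1}=\delta_n=0$. Neither probability depends on $p$. ∎

**Lemma 3 (Many optional workers).** *There are absolute constants $\varepsilon>0$ and $r_0\ge1$ such that, for $r_0\le r\le n$, every $0<\beta\le\varepsilon\sqrt r/n$ is maskable with $N\in\{n,n+r\}$.*

*Proof.* We choose $\varepsilon$ small and then $r_0\ge\varepsilon^{-2}$ large. Let $J^\pm\sim\mathrm{Bin}(n,p_\pm)$ and $I^\pm\sim\mathrm{Bin}(r,p_\pm)$ count the positive signs among the first $n$ and the next $r$ entries.

*Step 1: the first counts can be kept close.* Let $1/4\le p\le p+\delta\le3/4$ with $\delta\le1/(8n)$. By (5),
$$\mathbb P_{p+\delta}(J>j)-\mathbb P_p(J>j)\le4n\delta(1+4\delta)^n\pi_p(j)\le\pi_p(j).$$
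Thus $\mathrm{Bin}(n,p+\delta)$ is stochastically dominated by $1+\mathrm{Bin}(n,p)$. Iterating, the quantile coupling satisfies
$$J^-\le J^+\le J^-+D,\qquad D=\lceil8\beta n\rceil\le9\varepsilon\sqrt r.\tag{6}$$
Let $\Lambda(j)=\pi_{p_+}(j)/\pi_{p_-}(j)=(p_+/p_-)^{2j-n}$. For $0\le j\le j'\le n$ with $j'-j\le D$,
$$e^{-3\beta n}\le\Lambda(j)\le\Lambda(j')\le e^{3\beta n},\qquad\Lambda(j')/\Lambda(j)\le e^{6\beta D}\le4.\tag{7}$$

*Step 2: the extra workers hide small shifts.* Let each of $\mu,\mu'$ be the law of an integer translate of $I^+$ or $I^-$, with the translations differing by at most $3D$. We claim that, for every set $E$,
$$|\mu'(E)-\mu(E)|\le\tfrac1{16}\sqrt{\mu(E)}+\tfrac1{16}e^{-3\beta n}.\tag{8}$$
Translate both laws so that $\mu$ is unshifted. We have
$$\mathbb P(I^\pm=l)=2^{-r}\binom rl(1-\beta^2)^{r/2}(p_+/p_-)^{\pm(l-r/2)}.$$
For $|l-r/2|\le r/3$, the logarithm of $\binom r{l+1}/\binom rl=(r-l)/(l+1)$ is at most $C(1+|l-r/2|)/r$ in absolute value. Also $\beta\le\varepsilon/\sqrt r$ and $3D\le27\varepsilon\sqrt r$. Therefore, on $\mathcal C=\{l:|l-r/2|\le r/4\}$,
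$$\Big|\log\frac{\mu'(l)}{\mu(l)}\Big|\le C\varepsilon\Big(1+\frac{|l-r/2|}{\sqrt r}\Big).$$
By Hoeffding's inequality, the bracket is sub-Gaussian under $\mu$ with absolute constants. Using $|e^u-1|\le|u|e^{|u|}$, we obtain
$$\sum_{l\in\mathcal C}\mu(l)\Big(\frac{\mu'(l)}{\mu(l)}-1\Big)^2\le C\varepsilon^2.$$
Both means are within $r/8$ of $r/2$, so each law has mass at most $2e^{-r/32}$ outside $\mathcal C$. By Cauchy–Schwarz, the left side of (8) is at most $C\varepsilon\sqrt{\mu(E)}+2e^{-r/32}$. Since $\beta n\le\varepsilon\sqrt r$, this proves (8) for small $\varepsilon$ and large $r_0$.

*Step 3: duality.* We want to couple $(J^+,J^++I^+)$ and $(J^-,J^-+I^-)$ so that they agree in at least one coordinate. By Lemma 5, it suffices to prove, for all $V,V'\subseteq\mathbb Z$, that
$$\Sigma:=\mathbb P(J^+\in V,\ J^++I^+\in V')+\mathbb P(J^-\notin V,\ J^-+I^-\notin V')\le1.$$
Put $\psi_\pm(j)=\mathbb P(j+I^\pm\in V')$. Under the coupling (6), $\Sigma-1$ is the expectation of the variable with the following values:

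| | $J^+\in V$ | $J^+\notin V$ |
|---|---|---|
| $J^-\notin V$ | $\psi_+(J^+)-\psi_-(J^-)$ | $-\psi_-(J^-)$ |
| $J^-\in V$ | $-(1-\psi_+(J^+))$ | $-1$ |

Only the event $\mathcal B=\{J^-\notin V,\ J^+\in V\}$ can contribute positively. Define
$$s(j)=\min_{j-D\le i\le j}\psi_-(i),\qquad s'(j)=\min_{j\le i\le j+D}(1-\psi_+(i)).$$
The table and (6) give
$$\Sigma-1\le\mathbb E\big[\mathbf 1_{\mathcal B}(\psi_+(J^+)-\psi_-(J^-))\big]-\tfrac12\mathbb E\big[\mathbf 1_{J^+\notin V}\,s(J^+)\big]-\tfrac12\mathbb E\big[\mathbf 1_{J^-\in V}\,s'(J^-)\big].$$
A change of measure moves the last two terms onto $\mathcal B$:
$$\mathbb E\big[\mathbf 1_{J^+\notin V}\,s(J^+)\big]=\mathbb E\big[\mathbf 1_{J^-\notin V}\,\Lambda(J^-)s(J^-)\big]\ge\mathbb E\big[\mathbf 1_{\mathcal B}\,\Lambda(J^-)s(J^-)\big],$$
$$\mathbb E\big[\mathbf 1_{J^-\in V}\,s'(J^-)\big]=\mathbb E\big[\mathbf 1_{J^+\in V}\,s'(J^+)/\Lambda(J^+)\big]\ge\mathbb E\big[\mathbf 1_{\mathcal B}\,s'(J^+)/\Lambda(J^+)\big].$$
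It remains to show, for $j,j'$ as in (7) and with $s=s(j)$ and $s'=s'(j')$, that
$$\psi_+(j')-\psi_-(j)\le\tfrac12\big(\Lambda(j)s+s'/\Lambda(j')\big).\tag{9}$$

*Step 4: proof of (9).* Apply (8) with $E=V'$ and with $\mu$ the law attaining $s$. It shows that $\psi_+(j')$, $\psi_-(j)$ and $1-s'$ are all within $(\sqrt s+e^{-3\beta n})/16$ of $s$. In particular, $s+s'\ge1/2$.

Apply (8) also to the complement of $V'$, with $\mu$ the law attaining $s'$. The two applications together give
$$\psi_+(j')-\psi_-(j)\le\tfrac18\sqrt{\min\{s,s'\}}+\tfrac18e^{-3\beta n}.$$
By (7) and the AM–GM inequality, the right side of (9) is at least $\frac12\sqrt{ss'}\ge\frac14\sqrt{\min\{s,s'\}}$. By (7), it is also at least $\frac12e^{-3\beta n}(s+s')\ge\frac14e^{-3\beta n}$. Averaging these two bounds proves (9). ∎

**Lemma 4 (Meeting threshold).** *Fix $0<\theta<q$. For all large $n$ and all $0<\beta\le\theta/\sqrt n$, two walks $X,Y$ started at zero, with i.i.d. $\pm1$ steps of means $\beta$ and $-\beta$, can be coupled so that almost surely $X_k=Y_k$ for some $k\ge n$.*

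*Proof.* We use the standard lower tail estimate for a fair walk $Z$, which follows from Stirling's formula: there are absolute constants $c_0,C_0>0$ such that
$$\mathbb P(Z_k\ge z\sqrt k)\ge c_0e^{-C_0z^2}\qquad(0\le z\le\sqrt k).\tag{10}$$
Put $c_2=1/(2\sqrt{C_0})$ and fix $\theta'\in(\theta,q)$. By time inversion and reflection,
$$\mathbb P\Big(\sup_{u\ge1}W(u)/u\le\theta'\Big)=2\Phi(\theta')-1<\tfrac12.$$
We can therefore fix an integer $\lambda\ge\max\{2,36/c_2^2\}$ and a number $\kappa>0$ such that
$$\mathbb P\Big(\max_{1\le u\le\lambda}W(u)/u\le\theta'\Big)<\Phi(-\kappa).\tag{11}$$

*Step 1: reduction to barriers.* It suffices to couple the first $\lambda n$ steps so that $X_k\le Y_k$ for some $k\in[n,\lambda n]$. Indeed, continue the walks independently afterwards. The difference $X_k-Y_k$ is even, changes by at most $2$ per step and tends to $+\infty$. It must then vanish at some time $k\ge n$.

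Suppose that every path in a set $A$ lies strictly above every path in a nonempty set $A'$ on $[n,\lambda n]$. By parity, the barrier $h_k=1+\max_{y\in A'}y_k$ strictly separates the two sets. By Lemma 5, it thus suffices to show that $a+a'\le1$ for every barrier $h$, where
$$a=\mathbb P(X_k>h_k\text{ for all }k\in[n,\lambda n]),\qquad a'=\mathbb P(Y_k<h_k\text{ for all }k\in[n,\lambda n]).$$
Both probabilities increase with $\beta$, so we may take $\beta=\theta/\sqrt n\le1/2$.

*Step 2: one probability is small.* We find $v_0>0$, independent of $n$ and $h$, such that $\min\{a,a'\}<v_0$ implies $a+a'\le1$.

Suppose that $a+a'>1$. By the symmetry $(X,Y,h)\mapsto(-Y,-X,-h)$, assume that $a=e^{-w^2}$ is the smaller probability. We derive a contradiction when $w$ is large in terms of $\lambda$. For every $k\in[n,\lambda n]$,
$$\mathbb P(Y_k\ge h_k)\le1-a'<a.\tag{12}$$

Take $k=\lambda n$. Since $a>0$, we have $h_k<k$. Cauchy–Schwarz for the likelihood ratio, together with $\theta^2<1/2$, gives
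$$\mathbb P(Z_k\ge h_k)^2\le(1-\beta^2)^{-k}\,\mathbb P(Y_k\ge h_k)\le e^{\lambda-w^2}.$$
By (10), this forces $h_{\lambda n}\ge c_2w\sqrt{\lambda n}$ for large $w$. Since $c_2\sqrt\lambda\ge6$, independence of increments gives
$$a\le\mathbb P(X_n>3w\sqrt n)+\mathbb P(h_n<X_n\le3w\sqrt n)\;\mathbb P\big(X_{\lambda n}-X_n>\tfrac12c_2w\sqrt{\lambda n}\big).$$

For large $w$, Hoeffding's inequality bounds the first probability by $e^{-2w^2}$ and the last by $e^{-c_2^2w^2/32}$. At a value $x\le3w\sqrt n$, the likelihood ratio of $X_n$ to $Y_n$ is $(p_+/p_-)^x\le e^{9w}$. By (12), the middle probability is then at most $e^{9w}a$. Hence
$$a\le a\big(e^{-w^2}+e^{9w-c_2^2w^2/32}\big),$$
which fails for $w\ge w_0(\lambda)$. Set $v_0=e^{-w_0(\lambda)^2}$.

*Step 3: both probabilities are at least $v_0$.* Fix $0<\delta\le\min\{\theta'-\theta,v_0/2\}$. By the invariance principle and Skorokhod's representation, for large $n$ we can couple $X$ with $W$ so that, with probability at least $1-\delta$,
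$$\max_{k\le\lambda n}\big|X_k/\sqrt n-W(k/n)-\theta k/n\big|\le\delta.$$
The same holds for $Y$ with drift $-\theta$. These couplings do not depend on $h$.

For $n\le k\le\lambda n$, put $\Gamma_k=(n/k)W(k/n)$ and $H_k=\sqrt n\,h_k/k$. The centered Gaussian vector $\Gamma$ has the same law as $-\Gamma$. Reading inequalities coordinatewise, we get
$$a-\delta\le\mathbb P(\Gamma\le\theta'-H),\qquad a'-\delta\le\mathbb P(\Gamma\le\theta'+H).$$
The two sets on the right are convex, and their Minkowski average is $\{y:y\le\theta'\}$. By (11) and continuity of $W$, this average has probability at most $\Phi(-\kappa)$ for large $n$. Lemma 6 now gives
$$\Phi^{-1}(a-\delta)+\Phi^{-1}(a'-\delta)\le-2\kappa.$$

Let $t=\Phi^{-1}(a-\delta)$. Both terms on the left are at least $\Phi^{-1}(v_0/2)$, so $|t|\le|\Phi^{-1}(v_0/2)|$. Moreover,
$$a+a'\le1+2\delta-\big(\Phi(t+2\kappa)-\Phi(t)\big).$$
On this range of $t$, the bracket has a positive lower bound depending only on $v_0$ and $\kappa$. Choosing $\delta$ below half of that bound gives $a+a'\le1$. ∎

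### A.6 Auxiliary Lemmas

**Lemma 5 (Strassen, 1965; finite case).** *Let $P,P'$ be probability measures on finite sets, and let $\mathcal R$ be a relation between those sets. A coupling supported on $\mathcal R$ exists if and only if $P(A)+P'(A')\le1$ whenever $(A\times A')\cap\mathcal R=\varnothing$.*

**Lemma 6 (Ehrhard, 1983).** *Let $\nu$ be a nondegenerate Gaussian measure on $\mathbb R^k$, and let $A,A'$ be closed convex sets with measures in $(0,1)$. Then*
$$\Phi^{-1}(\nu(A))+\Phi^{-1}(\nu(A'))\le2\,\Phi^{-1}\big(\nu(\tfrac12A+\tfrac12A')\big).$$

**Lemma 7 (Largest prefix mean).** *Let $M_k$ be the prefix means of i.i.d. real variables with mean zero and variance one, and put $U_n=\sqrt n\sup_{k\ge n}M_k$. Then $U_n\ge0$ almost surely, and $\mathbb P(U_n>t)\le t^{-2}$ for $t>0$. Uniformly over laws whose fourth moment is at most a given constant,*
$$\mathbb P(U_n>t)\to2(1-\Phi(t))\quad(t>0),\qquad\mathbb EU_n\to\sqrt{2/\pi}.$$

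*Proof.* The first two claims follow from the law of large numbers and Doob's inequality for the reverse martingale $(M_k)$.

Along any sequence of laws with bounded fourth moments, the invariance principle for triangular arrays gives
$$\sqrt n\max_{n\le k\le\lambda n}M_k\ \Rightarrow\ \max_{1\le u\le\lambda}W(u)/u.$$
By Lemma 1, $\sqrt n\sup_{k\ge\lambda n}|M_k|$ has second moment at most $4/\lambda$. Letting $\lambda\to\infty$ shows that $U_n\Rightarrow\sup_{u\ge1}W(u)/u$. By time inversion and reflection, this limit has the law of $|W(1)|$. The tail bound gives uniform integrability, and hence convergence of the means. The sequence of laws was arbitrary, so both limits are uniform. ∎
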